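# A Short Soundness Proof for Ownership Types with Pointer Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

Tanaka, Sakayori and Kobayashi gave an ownership refinement type system for a language with pointer arithmetic, and argued by subject reduction and progress that well-typed programs neither fail an assertion nor get stuck. We give a short, self-contained proof of this theorem. We count a false refinement as infinite ownership, which turns the run-time invariant into a single inequality. Two elementary properties of this count and an induction on runs then suffice, and no intermediate expression is ever typed.

The theorem needs three conventions that the original rules leave unstated: new cells hold values of the right kind (integer or pointer), a failed check stops the whole program, and the pointer operands of a call or alias annotation are distinct variables. We state these conventions and show that none can be dropped.

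**Keywords:** Type Soundness, Ownership Types, Refinement Types, Pointer Arithmetic

## 1 Introduction

A refinement type for a mutable cell can be invalidated by a write through an alias. ConSORT [14] prevents this with fractional ownership: a pointer may describe a cell only if it owns part of it, and may overwrite the cell only if it owns all of it. Tanaka et al. [12] carried this discipline over to pointer arithmetic by letting both the ownership and the content type vary with the offset from the pointer. Their main theorem [12, Theorem 3.3] is the soundness of the resulting system. This paper gives a simpler proof of it.

***Review of the Existing Proof.*** The proof in [12] types every intermediate configuration and maintains two invariants. One bounds the total ownership of each cell by 1. The other says that all refinements hold, including those reached through pointers. Each invariant needs its own lemmas for subtyping, type addition, heap update and heap extension. With substitution, subject reduction, progress and further auxiliary results, there are twenty-two lemmas.

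***Our Approach.*** We give the statement "$v$ has type $T$" a *weight*, which is a function from addresses to $[0,\infty]$. The weight records how much of each cell the statement uses, and it is infinite if the statement is false.

Figure 1 shows the weights of two pointers into a block at address $\ell$ of a heap $H$. Here $\delta_\ell$ is the indicator function of $\ell$, and $[P]$ is $0$ if $P$ holds and $\infty$ otherwise.

$$
\begin{array}{lll}
\mathbf{let}\ k=1\ \mathbf{in} & &\\
\mathbf{let}\ p=\mathbf{alloc}\ 2\ \mathbf{in} & //\ p:\ \delta_\ell+\delta_{\ell+1} &\\
\mathbf{let}\ q=p\boxplus k\ \mathbf{in} & //\ p:\ \delta_\ell & q:\ \delta_{\ell+1}\\
q:=k; & //\ p:\ \delta_\ell & q:\ \delta_{\ell+1}+[H(\ell+1)=1]\\
\mathbf{alias}(q=p\boxplus k);\ 0 & //\ p:\ \delta_\ell+\delta_{\ell+1}+[H(\ell+1)=1] & q:\ 0
\end{array}
$$

**Figure 1.** Weights Along an Execution

Our only invariant is that *the total weight is at most 1 on allocated cells and 0 elsewhere*. Two facts maintain it.

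- **Splitting.** Splitting a type does not increase weight, and neither does merging well-formed types. This handles variables, subtyping, reads, pointer arithmetic and alias annotations.
- **Locality.** A weight depends only on the cells where it is positive. This handles writes and allocation. For example, a writer contributes $\delta_\ell$, so everything else has weight 0 at $\ell$ and is unaffected by the write.

We apply these facts directly to the typing derivation of the source program, with the suspended callers represented by one extra summand. The proof has four lemmas. It needs no typing of configurations, no substitution or weakening of derivations, no inversion through subsumption, and no separate progress argument. It covers all the rules of [12], including recursion, nested pointers and arbitrary ownership functions.

We read those rules with the following conventions.

- **(C1)** A new cell holds an arbitrary value of the kind, integer or pointer, that its type prescribes.
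- **(C2)** A failed check stops the whole program, even under a $\mathbf{let}$. An alias check against an unallocated cell counts as failed.
- **(C3)** The pointer arguments of a call are distinct variables, and so are $x$ and $y$ in $\mathbf{alias}(x=y\boxplus z)$.

The allocation case of the proof in [12] relies on (C1), the informal account of the semantics there agrees with (C2), and (C3) is inherited from ConSORT. Appendix A shows that the theorem is false if any of them is omitted. If (C1) is replaced by filling every new cell with an integer, assertions still never fail (Corollary 3.2).

Sections 2 and 3 recall the language and the type system and state the theorem. Section 4 contains the whole proof. Section 5 compares it with earlier work, and Section 6 concludes.

## 2 Target Language

We recall the language of [12], grouping its one-step operations into a class of *commands*.

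### 2.1 Syntax

Atoms $w$, commands $c$ and expressions $e$ are given by:

$$
\begin{aligned}
w &::= n\mid x\\
c &::= \mathbf{let}\ x=\mathbf{alloc}_\kappa\,n\mid \mathbf{let}\ x={*y}\mid \mathbf{let}\ x=y\boxplus z\mid \mathbf{let}\ x=y\ \mathtt{op}\ z\\
&\quad\mid\ x:=y\mid \mathbf{alias}(x={*y})\mid \mathbf{alias}(x=y\boxplus z)\mid \mathbf{assert}(\varphi)\\
e &::= w\mid c;e\mid \mathbf{ifnp}\ x\ \mathbf{then}\ e_1\ \mathbf{else}\ e_2\\
&\quad\mid\ \mathbf{let}\ x=e_0\ \mathbf{in}\ e\mid \mathbf{let}\ x=f(y_1,\dots,y_n)\ \mathbf{in}\ e
\end{aligned}
$$

Here $\varphi$ is a first-order formula of integer arithmetic and $\mathtt{op}$ is a total operation on integers. The first four commands bind $x$ in the expression that follows, and after them we also write $\mathbf{in}$ for the semicolon. Bound variables may be renamed, and substitution is simultaneous and avoids capture. A program $\langle D,e\rangle$ consists of a set $D$ of definitions $f\mapsto(x_1,\dots,x_n)e_f$ and a main expression.

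The tag $\kappa\in\{\mathsf{int},\mathsf{ptr}\}$ is the *kind* of the new cells and serves only to express (C1). A typing derivation of an untagged program determines its tags.

### 2.2 Operational Semantics

An *address* is a pair $(a,j)$ of a block name and an integer offset, and $(a,j)+k=(a,j+k)$. The set $V$ of *values* consists of the integers and the addresses.

The values of kind $\mathsf{int}$ are the integers. The values of kind $\mathsf{ptr}$ form a set $\mathbb P$, which for the language of [12] is the set of addresses. For the sake of Corollary 3.2 we also allow $\mathbb P=V$, in which case $\boxplus$ acts on integers by addition.

A register file $R$ is a finite map from variables to $V$, and we put $R(n)=n$. A heap $H$ is a finite map from addresses to $V$ whose domain contains $(a,0)$ whenever it contains some $(a,j)$. Every rule below preserves this condition. Looking up a finite map outside its domain gives $\bot\notin V$.

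A *configuration* is $\langle R,H,e\rangle$, $\mathbf{AliasFail}$ or $\mathbf{AssertFail}$. If the requirement for $c$ in Figure 2 is met, then $\langle R,H,c;e\rangle$ performs the listed effect and continues with $e$, in one step. To *bind $x$ to $v$* is to choose $x'\notin\mathrm{dom}(R)$ and continue with $R[x'\mapsto v]$ and $[x'/x]e$.

| Command | Requirement | Effect |
|---|---|---|
| $\mathbf{let}\ x=\mathbf{alloc}_\kappa\,n$ | none | choose $(a,0)\notin\mathrm{dom}(H)$; add cells $(a,j)$ for $0\le j<n$, holding arbitrary values of kind $\kappa$; bind $x$ to $(a,0)$ |
| $\mathbf{let}\ x={*y}$ | $R(y)\in\mathrm{dom}(H)$ | bind $x$ to $H(R(y))$ |
| $\mathbf{let}\ x=y\boxplus z$ | $R(y)\in\mathbb P$, $R(z)\in\mathbb Z$ | bind $x$ to $R(y)+R(z)$ |
| $\mathbf{let}\ x=y\ \mathtt{op}\ z$ | $R(y),R(z)\in\mathbb Z$ | bind $x$ to $R(y)\ \mathtt{op}\ R(z)$ |
| $x:=y$ | $R(x)\in\mathrm{dom}(H)$, $R(y)\in V$ | store $R(y)$ at $R(x)$ |
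| $\mathbf{alias}(x={*y})$ | $R(x),R(y)\in V$ | go to $\mathbf{AliasFail}$ unless $R(x)=H(R(y))$ |
| $\mathbf{alias}(x=y\boxplus z)$ | $R(x),R(y)\in\mathbb P$, $R(z)\in\mathbb Z$ | go to $\mathbf{AliasFail}$ unless $R(x)=R(y)+R(z)$ |
| $\mathbf{assert}(\varphi)$ | none | go to $\mathbf{AssertFail}$ unless $[R]\varphi$ is valid |

**Figure 2.** Reduction of Commands ($[R]$ substitutes the integer-valued registers)

The other reductions are as follows.

- $\mathbf{ifnp}\ x$ requires $R(x)\in\mathbb Z$. It takes the first branch if $R(x)\le0$ and the second otherwise.
- $\mathbf{let}\ x=w\ \mathbf{in}\ e$ requires $R(w)\in V$ and binds $x$ to $R(w)$.
- $\mathbf{let}\ x=f(y_1,\dots,y_n)\ \mathbf{in}\ e$ reduces to $\mathbf{let}\ x=[y_1/x_1,\dots,y_n/x_n]e_f\ \mathbf{in}\ e$, where $f\mapsto(x_1,\dots,x_n)e_f$ is in $D$.
- A step of $e_0$ induces a step of $\mathbf{let}\ x=e_0\ \mathbf{in}\ e$. If the former leads to a failure, the latter leads to the same failure.

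A *complete run* is a finite reduction sequence whose last configuration is irreducible.

## 3 Type System

### 3.1 Types

Types have the form

$$\tau::=\{\nu:\mathbf{int}\mid\varphi\}\ \mid\ (\lambda i.\tau)\ \mathbf{ref}^{\,r}.$$

These have kinds $\mathsf{int}$ and $\mathsf{ptr}$ respectively, and $\pi$ ranges over pointer types. A pointer of type $(\lambda i.\tau)\,\mathbf{ref}^r$ owns the fraction $r(i)\in[0,1]$ of the cell at offset $i$, whose content has type $\tau$. Both $\varphi$ and $r$ may depend on integer variables, including enclosing indices. Index variables are kept distinct from each other and from program variables.

The typing rules use three operations on types.

- The sum $\tau_1+\tau_2$ of two types with the same nesting depth conjoins their refinements and adds their ownerships at every level.
- The shift $\pi{\uparrow}z$ of $\pi=(\lambda i.\tau)\,\mathbf{ref}^r$ has content type $[(i-z)/i]\tau$ and ownership $r(i-z)$ at offset $i$.
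- The strengthening $\tau^{=x}$ conjoins $\nu=x$ to an integer type and leaves a pointer type unchanged.

Fixing the values of the free variables of a type gives a *ground type*. A ground type of depth 0 is a subset of $\mathbb Z$. A ground type of depth $d+1$ is a family $T=(q_j,T_j)_{j\in\mathbb Z}$ of *entries*, where $q_j\ge0$ and $T_j$ has depth $d$. For an integer valuation $\rho$, put

$$
\{\nu:\mathbf{int}\mid\varphi\}\rho=\{m\mid\rho[\nu\mapsto m]\models\varphi\},\qquad
((\lambda i.\tau)\,\mathbf{ref}^r)\rho=\big(r\rho(j),\ \tau\rho[i\mapsto j]\big)_{j\in\mathbb Z}.
$$

On ground types, $+$ is intersection at depth 0 and acts entry by entry at higher depths. Entry $j$ of $T{\uparrow}k$ is entry $j-k$ of $T$. The order $\le$ is inclusion at depth 0. At higher depths, $T\le T'$ means that $q_j\ge q'_j$ and $T_j\le T'_j$ for all $j$. This order is antisymmetric.

At each depth, $+$ has a unit $\top$. It is $\mathbb Z$ at depth 0, and otherwise has all entries equal to $(0,\top)$. We call a ground type *tidy* if, at every level, each entry with ownership 0 has content $\top$.

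### 3.2 Typing Rules

An environment $\Gamma$ is a finite map from variables to types. We write $\Gamma[x\hookleftarrow\tau]$ for an update, and $\Gamma,x:\tau$ for an extension by $x\notin\mathrm{dom}(\Gamma)$. The formula $\llbracket\Gamma\rrbracket$ is the conjunction of $[x/\nu]\varphi$ over the bindings $x:\{\nu:\mathbf{int}\mid\varphi\}$ of $\Gamma$.

A side condition under $\Gamma$ must hold at every valuation $\rho\models\llbracket\Gamma\rrbracket$. This is how the examples and the inference procedure of [12] treat conditions such as $r(0)=1$. Requiring them at all valuations would only make fewer programs typable. In particular:

- $\tau\le\tau'$ means $\tau\rho\le\tau'\rho$, which is the unfolding of the rules S-Int and S-Ref of [12].
- $\tau\approx\tau'$, which is subtyping in both directions, means $\tau\rho=\tau'\rho$.
- $\mathit{Empty}(\tau)$ means $\tau\rho=\top$.
- $\tau$ is *well formed* if $\tau\rho$ is tidy and the free variables of $\tau$ are integer variables of $\Gamma$.

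We write $\approx_0$ and $\approx_{\ne0}$ when $\approx$ is required only for $i=0$ and for $i\neq0$, respectively. We write $\Gamma\le\Gamma'$ if $\Gamma(x)\le\Gamma'(x)$ under $\Gamma$ for all $x\in\mathrm{dom}(\Gamma')$.

Figure 3 defines $\Gamma\vdash c\triangleright\Delta$, which says that $c$ turns $\Gamma$ into $\Delta$. All its conditions are under $\Gamma$. The operand $z$, and the operand $y$ in T-Op, must have integer types.

| Rule and command | Conditions | $\Delta$ |
|---|---|---|
| T-MkArray: $\mathbf{let}\ x=\mathbf{alloc}_\kappa\,n$ | $\mathit{Empty}(\tau)$; $\tau$ has kind $\kappa$; $r$ is 1 on $[0,n-1]$ and 0 elsewhere | $\Gamma,x:(\lambda i.\tau)\mathbf{ref}^r$ |
| T-Deref: $\mathbf{let}\ x={*y}$ | $\Gamma(y)=(\lambda i.\tau_y)\mathbf{ref}^r$; $r(0)>0$; $\tau_y\approx_0\tau+\tau_x$; $\tau'_y\approx_0\tau^{=x}$; $\tau'_y\approx_{\ne0}\tau_y$ | $\Gamma[y\hookleftarrow(\lambda i.\tau'_y)\mathbf{ref}^r],x:\tau_x$ |
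| T-AddPtr: $\mathbf{let}\ x=y\boxplus z$ | $\Gamma(y)\approx\pi{\uparrow}z+\pi'$ | $\Gamma[y\hookleftarrow\pi'],x:\pi$ |
| T-Op: $\mathbf{let}\ x=y\ \mathtt{op}\ z$ | none | $\Gamma,x:\{\nu:\mathbf{int}\mid\nu=y\ \mathtt{op}\ z\}$ |
| T-Assign: $x:=y$ | $\Gamma(x)=(\lambda i.\tau_x)\mathbf{ref}^r$; $r(0)=1$; $\Gamma(y)=\tau_1+\tau_2$; $\tau'_x\approx_0\tau_2^{=y}$; $\tau'_x\approx_{\ne0}\tau_x$ | $\Gamma[x\hookleftarrow(\lambda i.\tau'_x)\mathbf{ref}^r][y\hookleftarrow\tau_1]$ |
| T-AliasDeref: $\mathbf{alias}(x={*y})$ | $\Gamma(y)=(\lambda i.\pi_y)\mathbf{ref}^r$; $\Gamma(x)+\pi_y\approx_0\pi+\pi'_y$; $\pi'_y\approx_{\ne0}\pi_y$ | $\Gamma[x\hookleftarrow\pi][y\hookleftarrow(\lambda i.\pi'_y)\mathbf{ref}^r]$ |
| T-AliasAddPtr: $\mathbf{alias}(x=y\boxplus z)$ | $x,y$ distinct; $\Gamma(x){\uparrow}z+\Gamma(y)\approx\pi{\uparrow}z+\pi'$ | $\Gamma[x\hookleftarrow\pi][y\hookleftarrow\pi']$ |
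| T-Assert: $\mathbf{assert}(\varphi)$ | $\models\llbracket\Gamma\rrbracket\Rightarrow\varphi$ | $\Gamma$ |

**Figure 3.** Command Typing Rules

A function type has the form $\Pi\to\langle\Pi'\mid\tau_f\rangle$. The environments $\Pi$ and $\Pi'$ give the types of the parameters $x_1,\dots,x_n$ before and after a call. Fix a map $\Theta$ from function names to function types. Figure 4 defines the judgment $\Gamma\vdash e:\tau\Rightarrow\Gamma'$. In every judgment, the types in $\Gamma$ must be well formed under $\Gamma$, and $\tau$ and the types in $\Gamma'$ must be well formed under $\Gamma'$.

$$
\frac{}{\Gamma\vdash n:\{\nu:\mathbf{int}\mid\nu=n\}\Rightarrow\Gamma}\ \text{(T-Int)}
\qquad
\frac{\Gamma(x)=\tau_1+\tau_2}{\Gamma\vdash x:\tau_1\Rightarrow\Gamma[x\hookleftarrow\tau_2]}\ \text{(T-Var)}
$$

$$
\frac{\Gamma\vdash c\triangleright\Delta\qquad\Delta\vdash e:\tau\Rightarrow\Gamma'\qquad c\text{ binds no variable of }\Gamma'}{\Gamma\vdash c;e:\tau\Rightarrow\Gamma'}\ \text{(T-Cmd)}
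$$

$$
\frac{\Gamma(x)=\{\nu:\mathbf{int}\mid\varphi\}\qquad
\begin{array}{c}\Gamma[x\hookleftarrow\{\nu:\mathbf{int}\mid\varphi\wedge\nu\le0\}]\vdash e_1:\tau\Rightarrow\Gamma'\\
\Gamma[x\hookleftarrow\{\nu:\mathbf{int}\mid\varphi\wedge\nu>0\}]\vdash e_2:\tau\Rightarrow\Gamma'\end{array}}
{\Gamma\vdash\mathbf{ifnp}\ x\ \mathbf{then}\ e_1\ \mathbf{else}\ e_2:\tau\Rightarrow\Gamma'}\ \text{(T-If)}
$$

$$
\frac{\Gamma\vdash e_0:\tau_0\Rightarrow\Gamma_0\qquad\Gamma_0,x:\tau_0\vdash e:\tau\Rightarrow\Gamma'\qquad x\notin\mathrm{dom}(\Gamma')}{\Gamma\vdash\mathbf{let}\ x=e_0\ \mathbf{in}\ e:\tau\Rightarrow\Gamma'}\ \text{(T-Let)}
$$

$$
\frac{\begin{array}{c}\Theta(f)=\Pi\to\langle\Pi'\mid\tau_f\rangle\qquad\theta=[y_1/x_1,\dots,y_n/x_n]\\
\Gamma(y_k)=\theta\Pi(x_k)\text{ for all }k\qquad\text{the }y_k\text{ of pointer type are distinct}\\
\Gamma[y_k\hookleftarrow\theta\Pi'(x_k)]_{k},\ x:\theta\tau_f\vdash e:\tau\Rightarrow\Gamma'\qquad x\notin\mathrm{dom}(\Gamma')\end{array}}
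{\Gamma\vdash\mathbf{let}\ x=f(y_1,\dots,y_n)\ \mathbf{in}\ e:\tau\Rightarrow\Gamma'}\ \text{(T-Call)}
$$

$$
\frac{\Gamma\le\Gamma_1\qquad\Gamma_1\vdash e:\tau_2\Rightarrow\Gamma_2\qquad(\Gamma_2,x:\tau_2)\le(\Gamma',x:\tau)}{\Gamma\vdash e:\tau\Rightarrow\Gamma'}\ \text{(T-Sub)}
$$

**Figure 4.** Expression Typing Rules

We write $\Theta\vdash D$ if $\Theta$ and $D$ name the same functions and each definition $f\mapsto(x_1,\dots,x_n)e_f$ satisfies $\Pi\vdash e_f:\tau_f\Rightarrow\Pi'$, where $\Theta(f)=\Pi\to\langle\Pi'\mid\tau_f\rangle$ has parameters $x_1,\dots,x_n$. We write $\vdash\langle D,e\rangle$ if, for some such $\Theta$, the expression $e$ is typable in the empty environment.

**Remark 1.** Composing T-Cmd with a row of Figure 3 gives the rule of the same name in [12]. There are two harmless additions. We state T-AddPtr up to $\approx$, and we supply the evident rules for $\mathtt{op}$, which appears in the grammar of [12] without any. □

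### 3.3 Soundness

**Theorem 3.1 (Soundness).** *Consider the system above, which incorporates (C1)–(C3), with either choice of $\mathbb P$. If $\vdash\langle D,e\rangle$, then $\mathbf{AssertFail}$ is unreachable from $\langle\emptyset,\emptyset,e\rangle$. Furthermore, each maximal reduction sequence from $\langle\emptyset,\emptyset,e\rangle$ is infinite, or ends in $\mathbf{AliasFail}$, or ends in some $\langle R,H,w\rangle$ with $w$ an atom.*

The allocation rule of [12] has no tag, and it can also be read as always storing integers. The theorem covers that reading as follows.

**Corollary 3.2.** *Let $\mathbb P$ be the set of addresses, keep (C2) and (C3), and let every allocation store arbitrary integers, whatever its tag. Then a well-typed program never reaches $\mathbf{AssertFail}$. It can get stuck only at a command involving $\boxplus$ that finds an integer in place of an address.*

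*Proof.* Each step of this semantics is also a step of the semantics with $\mathbb P=V$, to which Theorem 3.1 applies. The configurations that are reducible there but not here are those described. □

## 4 Proof of Soundness

We first state two lemmas, one for a single command and one for a complete run, and derive the theorem from them. Throughout, we fix $\Theta\vdash D$.

A *claim* $v:T$ pairs an element of $V\cup\{\bot\}$ with a ground type. A *bag* is a finite multiset of claims, and a comma denotes the union of bags. For a finite map $\rho$ from variables to $V$, the bag $\Gamma\rho$ contains the claim $\rho(x):\Gamma(x)\rho$ for each $x\in\mathrm{dom}(\Gamma)$. When such a $\rho$ is used as an integer valuation, missing and non-integer entries are read as 0. Section 4.1 defines a relation $H\models B$, read "$H$ supports the bag $B$". It holds whenever $B$ is empty.

In both lemmas, $\sigma$ is a finite map from variables to $\mathrm{dom}(R)$, applied to expressions as a substitution, and $\rho=R\circ\sigma$. The bag $F$, called the *frame*, is arbitrary.

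**Lemma 4.1 (Commands).** *Let $\Gamma\vdash c\triangleright\Delta$ and $H\models\Gamma\rho,F$. Then $\langle R,H,\sigma(c;e)\rangle$ is reducible, and each successor is $\mathbf{AliasFail}$ or has the form $\langle R',H',\sigma'e\rangle$, where*

- *$R\subseteq R'$ and $\sigma'$ maps into $\mathrm{dom}(R')$;*
- *$\sigma'$ agrees with $\sigma$ except at the variable bound by $c$, if any; and*
- *$H'\models\Delta\rho',F$ for $\rho'=R'\circ\sigma'$.*

**Lemma 4.2 (Runs).** *Let $\Gamma\vdash e:\tau\Rightarrow\Gamma'$ and $H\models\Gamma\rho,F$. Then each complete run from $\langle R,H,\sigma e\rangle$ ends in $\mathbf{AliasFail}$ or in some $\langle R',H',w\rangle$ such that $R\subseteq R'$ and*

$$H'\models\Gamma'\rho,\ R'(w):\tau\rho,\ F.$$

*Proof of Theorem 3.1.* Apply Lemma 4.2 with $\Gamma,R,H,\sigma$ and $F$ empty. A finite maximal reduction sequence is a complete run, and so is any sequence that reaches $\mathbf{AssertFail}$. □

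### 4.1 The Invariant

Weights are functions $\mathbb P\to[0,\infty]$, added and compared pointwise. We write $0$ and $\infty$ for the constant functions, and $\delta_\ell$ and $\chi_H$ for the indicator functions of $\{\ell\}$ and $\mathrm{dom}(H)$.

**Definition 4.3.** The weight $W_H$ of a claim and the weight $C_H$ of a cell are defined by recursion on depth:

$$
W_H(v:T)=\begin{cases}
0&\text{if }T\subseteq\mathbb Z\text{ and }v\in T,\\
\sum_{j\in\mathbb Z}C_H(v+j,q_j,T_j)&\text{if }T=(q_j,T_j)_j\text{ and }v\in\mathbb P,\\
\infty&\text{otherwise,}
\end{cases}
$$

$$
C_H(\ell,q,T)=\begin{cases}
0&\text{if }q=0,\\
q\,\delta_\ell+W_H(H(\ell):T)&\text{if }q>0.
\end{cases}
$$

The weight $W_H(B)$ of a bag is the sum of the weights of its claims, and

$$H\models B\quad\text{means}\quad W_H(B)\le\chi_H.$$

All terms are nonnegative, so sums may be rearranged freely and claims may be dropped from a supported bag. We omit the subscript when the heap is $H$.

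Let $T^\circ$ be $T$ with entry 0 replaced by $(0,\top)$. The following identities can be read off the definition, for any heap and any $\ell\in\mathbb P$:

$$W(\ell:T{\uparrow}k)=W(\ell+k:T),\tag{1}$$

$$W(\ell:T)=W(\ell:T^\circ)+C(\ell,q_0,T_0),\tag{2}$$

$$W(v:\top)=0\quad\text{if }v\text{ has the kind of }\top,\tag{3}$$

$$W(v:\tau^{=x}\rho)=W(v:\tau\rho)\quad\text{if }\rho(x)=v.\tag{4}$$

**Lemma 4.4 (Weights).**

1. *(Splitting) $W(v:T)+W(v:U)\le W(v:T+U)$, with equality if $T$ and $U$ are tidy.*
2. *(Locality) If $H'(\ell)=H(\ell)$ whenever $W_H(B)(\ell)>0$, then $W_{H'}(B)=W_H(B)$.*

*Proof.* For splitting, use induction on depth. At depth 0, both sides are 0 if $v\in T\cap U$ and $\infty$ otherwise. At higher depth, both sides are $\infty$ unless $v\in\mathbb P$. In that case we compare, at each offset $j$,

$$C(\ell,q,T_j)+C(\ell,q',U_j)\quad\text{with}\quad C(\ell,q+q',T_j+U_j),$$

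where $\ell=v+j$ and $q,q'$ are the two ownerships. If both are zero, both sides vanish. If both are positive, the induction hypothesis gives the result. Otherwise, say $q>0=q'$. The induction hypothesis gives $W(H(\ell):T_j)\le W(H(\ell):T_j+U_j)$, and hence the inequality. If $U$ is tidy, then $U_j=\top$, so $T_j+U_j=T_j$ and equality holds.

For locality, the hypothesis passes from a sum to each of its terms. We may therefore treat one claim, by induction on depth. The heap is consulted only in terms $C_H(\ell,q,T)$ with $q>0$. Such a term is positive at $\ell$, so $H'(\ell)=H(\ell)$. The induction hypothesis applies to its summand $W_H(H(\ell):T)$, so the term is unchanged. □

**Lemma 4.5 (Environments).** *Let $\rho$ be any finite map from variables to $V$, and let $H\models\Gamma\rho,F$.*

1. *For each $x\in\mathrm{dom}(\Gamma)$, $\rho(x)$ is a value of the kind of $\Gamma(x)$. If $\Gamma(x)\rho$ has positive ownership at offset 0, then $\rho(x)\in\mathrm{dom}(H)$. Moreover, $\rho\models\llbracket\Gamma\rrbracket$.*
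2. *If $\Gamma\le\Gamma'$, then $H\models\Gamma'\rho,F$.*

*Proof.* Part 1 holds because the weight of every claim in the bag is finite and vanishes outside $\mathrm{dom}(H)$.

For part 2, let $x\in\mathrm{dom}(\Gamma')$, $T=\Gamma(x)\rho$ and $T'=\Gamma'(x)\rho$. By part 1, $T\le T'$. Hence $T=T'+U$, where $U$ is $T$ with the ownerships of $T'$ subtracted at every level. Splitting gives $W(\rho(x):T')\le W(\rho(x):T)$. □

### 4.2 Proof of the Command Lemma

We use two observations about variables, here and in Section 4.3.

- *Scope.* By well-formedness, changing $\rho$ at a variable outside $\mathrm{dom}(\Gamma)$ changes neither $\Gamma\rho$ nor the instance of a type that is well formed under $\Gamma$.
- *Binding.* When $\sigma(\mathbf{let}\ x=\cdots\ \mathbf{in}\ e)$ binds its variable to $v$, execution continues with $R'=R[x'\mapsto v]$ and $\sigma'e$, where $\sigma'=\sigma[x\mapsto x']$. Since $x'\notin\mathrm{dom}(R)$, we have $R\subseteq R'$ and $R'\circ\sigma'=\rho[x\mapsto v]$.

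*Proof of Lemma 4.1.* By Lemma 4.5(1), all operands have the right kinds, and the cell used by a read or a write is allocated. So the requirement in Figure 2 is met, and the configuration is reducible.

Consider a step that does not lead to $\mathbf{AliasFail}$. If $c$ binds a variable, take $R'$ and $\sigma'$ as above, and otherwise take $R'=R$ and $\sigma'=\sigma$. By scope, $\Gamma\rho'=\Gamma\rho$ and $\rho'\models\llbracket\Gamma\rrbracket$. Thus the conditions of Figure 3 hold at $\rho'$, and the types in $\Gamma\rho$ are tidy.

Write $X,Y$ for the ground types of $x,y$ in $\Gamma\rho$, and $X',Y'$ for those in $\Delta\rho'$, where these exist. The claims of all other variables are unchanged. When $H'=H$, it therefore suffices to show that the total weight of the claims of $x$ and $y$ does not grow. We begin with the two commands that change the heap.

**Case T-Assign.** Let $\ell=\rho(x)$, $v=\rho(y)$ and $U=\tau_2\rho$. Then $H'=H[\ell\mapsto v]$, $Y=Y'+U$ and $X'^\circ=X^\circ$. The variables $x$ and $y$ differ because their types have different depths.

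Form $B$ from $\Gamma\rho,F$ by replacing the claims of $x$ and $y$ with $\ell:X^\circ$, $v:Y'$ and $v:U$. By (2) and splitting,

$$\delta_\ell+W_H(B)\le W_H(\Gamma\rho,F)\le\chi_H.$$

So $W_H(B)(\ell)=0$, and locality gives $W_{H'}(B)=W_H(B)$. Since $H'(\ell)=v$, identities (2) and (4) yield

$$W_{H'}(\Delta\rho,F)=\delta_\ell+W_{H'}(B)=\delta_\ell+W_H(B)\le\chi_H=\chi_{H'}.$$

**Case T-MkArray.** The new cells lie outside $\mathrm{dom}(H)$, where $W_H(\Gamma\rho,F)$ vanishes. By locality, this weight is the same in $H'$. By (C1) and (3), the claim of $x$ has weight $\sum_{0\le j<n}\delta_{(a,j)}$ in $H'$. The total is at most $\chi_H+\sum_{0\le j<n}\delta_{(a,j)}=\chi_{H'}$.

**Case T-Deref.** Let $\ell=\rho(y)$ and $v=H(\ell)=\rho'(x)$. We have $Y'^\circ=Y^\circ$, and $Y$ and $Y'$ have the same positive ownership at offset 0. By (2), we need only compare the claims about $v$. With $U=\tau\rho'[i\mapsto0]$ we have $Y_0=U+X'$, so (4) and splitting give

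$$W(v:Y'_0)+W(v:X')=W(v:U)+W(v:X')\le W(v:Y_0).$$

**Case T-AddPtr.** Let $\ell=\rho(y)$ and $k=\rho(z)$, so that $\rho'(x)=\ell+k$. By (1) and splitting,

$$W(\ell+k:X')+W(\ell:Y')\le W(\ell:X'{\uparrow}k+Y').\tag{5}$$

The right-hand side is $W(\ell:Y)$.

**Case T-AliasAddPtr.** Define $\ell$ and $k$ in the same way. The check succeeded, so $\rho(x)=\ell+k$ and (5) again bounds the new claims. Its right-hand side is now $W(\ell:X{\uparrow}k+Y)$. Since $X{\uparrow}k$ and $Y$ are tidy, this equals $W(\ell+k:X)+W(\ell:Y)$. By (C3), these are the weights of two separate claims of $\Gamma\rho$.

**Case T-AliasDeref.** Again $x$ and $y$ differ by depth. The check succeeded, so $v=\rho(x)=H(\ell)$ for $\ell=\rho(y)$. We have $X'+Y'_0=X+Y_0$ with $X$ and $Y_0$ tidy, so

$$W(v:X')+W(v:Y'_0)\le W(v:X+Y_0)=W(v:X)+W(v:Y_0).\tag{6}$$

Also $Y'^\circ=Y^\circ$, and $Y$ and $Y'$ have the same ownership $q$ at offset 0. If $q>0$, add $W(\ell:Y^\circ)+q\delta_\ell$ to both ends of (6) and use (2). If $q=0$, the weight of the claim of $y$ is unchanged by (2). In that case $Y_0=\top$ by tidiness, so (3) and (6) give $W(v:X')\le W(v:X)$.

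**Case T-Op.** The new claim has the form $m:\{m\}$ and has weight 0.

**Case T-Assert.** Applying $\sigma$ and then $[R]$ to the valid formula $\llbracket\Gamma\rrbracket\Rightarrow\varphi$ gives a valid formula. Its antecedent is a true sentence by Lemma 4.5(1). So $[R]\sigma\varphi$ is valid and the assertion succeeds. The bag is unchanged. □

### 4.3 Proof of the Run Lemma

*Proof of Lemma 4.2.* We use induction on the length of the run and, for equal lengths, on the height of the typing derivation. All other data, including the frame, are universally quantified. We distinguish cases by the last typing rule, using the names in Figure 4.

**Cases T-Int and T-Var.** The run is empty. T-Int adds the claim $n:\{n\}$, of weight 0. For T-Var we have $R(\sigma x)=\rho(x)$, and splitting applies.

**Case T-Sub.** Lemma 4.5(2) gives $H\models\Gamma_1\rho,F$. Apply the induction hypothesis to the premise and the same run. If the run ends in $\langle R',H',w\rangle$, then by scope

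$$H'\models(\Gamma_2,x:\tau_2)\rho[x\mapsto R'(w)],\ F.$$

A second use of Lemma 4.5(2), followed by scope, gives the conclusion.

**Case T-If.** By Lemma 4.5(1), $\rho(x)$ is an integer, so the first step selects a branch. The conjunct added for that branch is true of $\rho(x)$, so the claim of $x$ still has weight 0. Apply the induction hypothesis to the rest of the run.

**Case T-Cmd.** By Lemma 4.1, the run has a first step. Either it leads to $\mathbf{AliasFail}$, or the induction hypothesis applies to the rest of the run with $\Delta$ and $\sigma'$. In the resulting conclusion we may replace $\rho'$ with $\rho$ by scope, since $c$ binds no variable of $\Gamma'$.

**Case T-Let.** While the bound expression is reducible, the steps of the $\mathbf{let}$ are exactly those that it induces. The given run therefore begins with the steps induced by a complete run from $\langle R,H,\sigma e_0\rangle$. This inner run is no longer than the given one and its derivation is smaller, so the induction hypothesis applies. If the inner run ends in $\mathbf{AliasFail}$, so does the given run. Otherwise it ends in $\langle R_0,H_0,w\rangle$, where $R\subseteq R_0$ and

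$$H_0\models\Gamma_0\rho,\ v:\tau_0\rho,\ F\qquad\text{for }v=R_0(w).\tag{7}$$

Here $v\ne\bot$ because its claim has finite weight, so the next step binds $x$ to $v$. By scope, (7) says that $H_0\models(\Gamma_0,x:\tau_0)\rho[x\mapsto v],F$. Apply the induction hypothesis to the second premise and the remaining, shorter run. Since $x\notin\mathrm{dom}(\Gamma')$, we may replace $\rho[x\mapsto v]$ with $\rho$ in the conclusion.

**Case T-Call.** Since $\Theta\vdash D$, the first step replaces the call with $\sigma_0e_f$, where $\sigma_0(x_k)=\sigma(y_k)$ and $\Pi\vdash e_f:\tau_f\Rightarrow\Pi'$. Put $\rho_0=R\circ\sigma_0$. Each type $\tau''$ in $\Theta(f)$ mentions only the parameters, so $(\theta\tau'')\rho=\tau''\rho_0$.

Let $G$ consist of the claims in $\Gamma\rho$ of the variables that are not arguments. By (C3), the bags $\Gamma\rho$ and $\Pi\rho_0,G$ differ only by repetitions of integer claims, and these have weight 0. Hence $H\models\Pi\rho_0,G,F$.

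As in the previous case, the run continues with the steps induced by a complete run of $\sigma_0e_f$. This inner run is shorter than the given one, so the induction hypothesis applies to it with the frame $G,F$. Unless it ends in $\mathbf{AliasFail}$, it ends in $\langle R_0,H_0,w\rangle$ with $R\subseteq R_0$ and

$$H_0\models\Pi'\rho_0,\ R_0(w):\tau_f\rho_0,\ G,\ F.$$

This bag contains the bag of (7) for $\Gamma_0=\Gamma[y_k\hookleftarrow\theta\Pi'(x_k)]_k$ and $\tau_0=\theta\tau_f$. We finish as for T-Let. □

## 5 Related Work

The calculus and the theorem are due to Tanaka et al. [12], whose proof follows that of Toman et al. [14]. Our weight is a modification of their hereditary ownership sum $\mathbf{own}$: it skips unowned cells and absorbs their second invariant $\mathbf{SATv}$ through the value $\infty$. Lemma 4.4 and Lemma 4.5(2) replace their eight lemmas on how these two notions behave under subtyping, addition, update and extension.

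The invariants also differ on dangling pointers. $\mathbf{SATv}$ requires every pointer in the environment to address an allocated cell. This fails when a program passes on a pointer just past the end of a block, as the initialization example of [12] does. Here such a pointer, if it owns nothing, simply has weight 0.

Fujiwara et al. [6] extend the calculus with explicit ownership terms for nested arrays, null pointers and allocation of variable size. They give a prose proof and a Rocq proof of soundness. They too annotate allocations with simple types and require distinct arguments, and they state the condition on heap domains used in Section 2.2. We do not claim their extended theorem, our proof is not mechanized, and the lemma count in Section 1 refers to [12] only. Nakayama et al. [8] extend fractional ownership with borrowing and establish their ownership invariant by type preservation.

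The general techniques we use are known. Proving soundness by interpreting types goes back to Milner [7]; see Timany et al. [13] for a modern account. Fractional permissions are due to Boyland [2], and semantic models for them appear in [1, 3]. Quantifying over a frame comes from separation logic [9], and the Views framework [5] applies it to type systems. Locality is a form of the self-framing property of implicit dynamic frames [11, 10]. Representing falsity by $\infty$ and conjunction by addition is familiar from quantitative Hoare logic [4]. Our contribution is to combine these ideas into one numerical invariant for this type system, which makes an intermediate program logic unnecessary.

## 6 Conclusion

Under conventions (C1)–(C3), we have proved the soundness of the type system of Tanaka et al. from the single invariant $W_H(B)\le\chi_H$. Splitting and locality account for the commands, and one induction accounts for control flow and recursion. It remains to mechanize the argument and to adapt it to the extensions in [6, 8].

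## A Necessity of the Conventions

In these examples, $\mathbb P$ is the set of addresses.

**Example A.1 (C1).** Consider the untagged programs

$$
\begin{aligned}
&\mathbf{let}\ p=\mathbf{alloc}\ 1\ \mathbf{in}\ \mathbf{let}\ x={*p}\ \mathbf{in}\ \mathbf{ifnp}\ x\ \mathbf{then}\ 0\ \mathbf{else}\ 0,\\
&\mathbf{let}\ p=\mathbf{alloc}\ 1\ \mathbf{in}\ \mathbf{let}\ x={*p}\ \mathbf{in}\ \mathbf{let}\ z=0\ \mathbf{in}\ \mathbf{let}\ y=x\boxplus z\ \mathbf{in}\ 0.
\end{aligned}
$$

Both are typable, with content type $\top$ of depth 0 and of depth 1, respectively. The first gets stuck if the new cell holds an address, and the second if it holds an integer. The second also shows that the exception in Corollary 3.2 does occur. □

**Example A.2 (C2).** Consider

$$
\begin{aligned}
&\mathbf{let}\ u=\big(\mathbf{let}\ p=\mathbf{alloc}_{\mathsf{int}}\,1\ \mathbf{in}\ \mathbf{let}\ z=1\ \mathbf{in}\ \mathbf{let}\ q=p\boxplus z\ \mathbf{in}\ \mathbf{alias}(p=q\boxplus z);0\big)\ \mathbf{in}\ 0,\\
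&\mathbf{let}\ x=\mathbf{alloc}_{\mathsf{int}}\,1\ \mathbf{in}\ \mathbf{let}\ y=\mathbf{alloc}_{\mathsf{ptr}}\,0\ \mathbf{in}\ \mathbf{alias}(x={*y});0.
\end{aligned}
$$

Both are typable, with $q$ and $y$ owning nothing and the annotations leaving all types unchanged. The first gets stuck if a failure cannot pass through a $\mathbf{let}$. The second gets stuck if a check against an unallocated cell has no outcome. □

**Example A.3 (C3).** The function

$$f\mapsto(p,q)\ \ \mathbf{let}\ a=0\ \mathbf{in}\ \mathbf{let}\ b=1\ \mathbf{in}\ p:=a;\ q:=b;\ \mathbf{let}\ d={*p}\ \mathbf{in}\ \mathbf{assert}(d=0);0$$

is typable with each parameter fully owning one integer cell. Without distinctness, T-Call accepts $f(p,p)$ for a freshly allocated cell $p$, and the assertion fails.

For the alias rule, let $p$ and $q$ each own half of a cell known to hold 0, and let $z=0$. Without distinctness, T-AliasAddPtr applies to $\mathbf{alias}(p=p\boxplus z)$ with $\pi$ empty and $\pi'=\Gamma(p){\uparrow}z+\Gamma(p)$. This gives $p$ full ownership. A well-typed continuation can then write 1 through $p$, read through $q$, and assert that the result is 0. □
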